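# The piecewise-linear simplex algorithm on networks: a monotone Hirsch bound for any number of breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimum-cost flow problem with $n$ nodes, $m$ arcs and a convex separable piecewise-linear objective whose minimum is attained. From any feasible basis, the piecewise-linear simplex algorithm can reach an optimal basis in at most $m+n-1$ iterations, even if the breakpoints are infinite in number. When some cycle has cost zero, this bound admits iterations of zero reduced cost; if those are forbidden, $8nm$ iterations suffice. For linear costs it follows that every network flow polyhedron with a vertex, and in particular every transportation polytope, satisfies the monotone Hirsch bound. These paths are constructed from a known optimum. A pivot rule that does not know the optimum needs $O(nm\log nC)$ iterations when the slopes are integers and those at the starting flow are at most $C$ in magnitude. With exact line searches, by contrast, every entering rule can need a number of iterations proportional to the number of breakpoints, already on three arcs.

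*Key words:* Piecewise-linear programming, simplex methods, network flows, Hirsch conjecture, monotone diameter.

## 1. Introduction

The piecewise-linear (P-L) simplex algorithm of Fourer [5, 6] can carry a variable across many breakpoints in one iteration. One may therefore hope that its iteration count is governed by the constraints, and not by the number of pieces in the objective. Experiments with this algorithm [7] and with a piecewise-quadratic relative [11] are encouraging. The theory in [6] shows that the algorithm terminates under degeneracy and, with suitable hypotheses, under infinitely many breakpoints. It does not say how many iterations are needed.

This paper answers that question for network constraints. If a flow problem on $n$ nodes and $m$ arcs has an optimal solution, then from any feasible basis there is a sequence of at most

$$m+n-1$$

iterations that ends at an optimal basis (Theorem 1). The slopes, the breakpoints and the supplies play no part in the bound. Every iteration has a strictly favorable reduced cost unless the slopes permit a cycle of cost zero. In that case some iterations may have reduced cost zero, and a longer sequence of at most $8nm$ iterations avoids them (Theorem 3). As many as $m-n+1$ iterations can be necessary, since that is the number of nonbasic variables.

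The number $m+n-1$ is the Hirsch bound for *linear* flow problems with capacities, so arbitrarily many breakpoints add nothing to it. The result appears to be new even in the linear case. There it gives the *monotone Hirsch bound*: on a $d$-dimensional flow polyhedron with $F$ facets, every vertex is joined to an optimal vertex by at most $F-d$ edges along which the objective never increases (Theorem 2).

These are existence results, whose paths are built with the help of an optimal basis. A rule that has no such help takes $O(nm\log nC)$ iterations, if all slopes are integers and $C$ bounds those at the starting flow (Theorem 4). No claim is made here for general constraint matrices.

### Earlier work

For general polytopes the monotone Hirsch bound was disproved by Todd [14], and the ordinary Hirsch bound by Santos [13]. Polynomial bounds have recently been obtained for circuit steps, which need not follow edges [9], and for simplex pivots on 0/1-polytopes [12].

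For transportation polytopes, Brightwell, van den Heuvel and Stougie [4] proved a linear bound on the diameter. Borgwardt, De Loera and Finhold [2] then proved the Hirsch bound for all network flow polytopes. Neither construction takes account of an objective. The monotone Hirsch bound was established for transportation polytopes with two sources in [3]. Finding a *shortest* monotone path is NP-hard for fractional knapsack polytopes [1], which after scaling are flow polytopes on two nodes.

The best general bound for monotone paths on networks seems to have been the one given by Orlin's algorithm [10], which makes $O(\min\{nm\log nC,\ nm^2\log n\})$ pivots. When a P-L problem is converted to a linear one, $m$ in this bound becomes the total number of pieces.

Two earlier ideas are used below. The rooted bases of Section 3 are Orlin's *premultipliers*. The device of rooting the target tree, and treating its arcs according to their direction from the root, appears in [2]. The new step is to let the premultipliers move monotonically toward the optimal prices, and to pivot only from nodes that have arrived. An entering arc then stays favorable all the way to its goal, whatever breakpoints it passes. A depth-first order on the target tree limits each arc to one or two entries.

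### Outline

The rest of this introduction fixes the terminology. Section 2 reduces all questions to the nondegenerate case, and Section 3 describes two operations on rooted bases. Section 4 combines them to prove the Hirsch bound. Section 5 combines them differently, to obtain strictly favorable iterations and a rule that needs no optimum. Section 6 shows that the choice of step length is essential.

### Piecewise-linear flow problems

Let $A$ be the node-arc incidence matrix of a connected network with $n\ge2$ nodes and $m$ arcs. Parallel arcs are allowed. The problem is

$$\text{Minimize}\quad f(x)=\sum_e f_e(x_e)\qquad\text{subject to}\quad Ax=b.$$

Each $f_e$ is a closed convex function. The interval on which it is finite is a union of *pieces*: closed intervals of positive length, with disjoint interiors, on each of which $f_e$ is linear. The finite ends of the pieces are the *breakpoints*. There may be infinitely many pieces, provided that each compact interval on which $f_e$ is finite meets only finitely many. These are the closed objectives admitted in [6, Section 5]. **The minimum is assumed throughout to be attained.**

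Each arc gives two *darts*, one for each direction in which it can be traversed. Pushing flow along the forward dart raises $x_e$, and pushing along the reverse dart lowers it. Accordingly $y(a)$ denotes $y_e$ or $-y_e$, for a vector $y$ and a dart $a$ of arc $e$.

The *cost* $c(a)$ of a dart at a given flow is the one-sided derivative of $f_e$ in the direction of $a$. It is $+\infty$ if no push is possible. By convexity, $c(a)$ cannot decrease as flow is pushed along $a$. It follows that

$$\text{a push around a cycle cannot continue forever at negative total cost.}\tag{1.1}$$

Indeed, every arc of the cycle would eventually pass its value in some optimal flow, and at that flow the cycle has nonnegative cost.

### Bases and iterations

A *basis* consists of a spanning tree, a breakpoint for each nontree arc, and a piece for each tree arc. The breakpoints determine a flow. The basis is *feasible* if each tree flow lies in its assigned piece, and *nondegenerate* if each lies in the interior.

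A dart of a nontree arc closes a directed cycle with darts of the tree. Its *reduced cost* is the total cost of this cycle, with each tree dart priced on its assigned piece. A feasible basis is *optimal* if no reduced cost is negative. Its flow is then optimal. Conversely, a nondegenerate basis whose flow is optimal is an optimal basis.

In these terms an *iteration* of the algorithm in [6] has three steps.

1. *Enter:* Choose a dart of a nontree arc whose reduced cost is negative.
2. *Push:* Send $\theta\ge0$ units around its cycle, so that some arc of the cycle arrives at a breakpoint and $f$ is strictly decreasing throughout the push. If $\theta=0$, this must be a tree arc lying at the forward end of its assigned piece.
3. *Leave:* Make that arc, which may be the entering one, a nontree arc. Assign to each tree arc a piece containing its flow.

A *weak iteration* is defined in the same way, except that the reduced cost need only be nonpositive and $f$ need only be nonincreasing. The objective is *tie-free* if no cycle has total cost zero, however a piece is chosen for each of its arcs. For a tie-free objective every weak iteration is an iteration.

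### Heights

Given a *height* $h_v$ for every node, the *relative cost* of a dart $a$ from $u$ to $v$ is

$$r(a)=c(a)+h_u-h_v .$$

Around any cycle, the relative costs and the costs have the same sum. The costs can be made equal to the relative costs by adding a linear term to each $f_e$. This *normalization* changes $f$ only by a constant on the solutions of $Ax=b$, so it affects neither bases nor iterations.

For any basis there are heights that give every tree dart relative cost zero on its assigned piece. Normalizing by them produces the canonical objective of [6, Section 3].

## 2. Degeneracy

This section adapts the perturbation method of [6, Section 3] to infinitely many breakpoints. It supplies an optimal basis to aim for, and it permits the later arguments to assume nondegeneracy.

Let a feasible starting basis be given, and number its tree arcs $1,\dots,n-1$. Define $g$ to be $\pm2^i$ on the $i$th tree arc and zero on the other arcs. Choose the signs so that adding a small positive multiple of $g$ puts every tree flow in the interior of its assigned piece. Let $(P_\varepsilon)$ be the problem with right-hand side $b+\varepsilon Ag$.

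In any basis, the flow on a tree arc changes by $\varepsilon$ times the net value of $g$ across that arc's cut. This value is a nonempty signed sum of distinct powers of two, and so is not zero. There are only countably many bases. Hence for all but countably many $\varepsilon>0$, every feasible basis of $(P_\varepsilon)$ is nondegenerate. Call such $\varepsilon$ *regular*.

**Property 1.** *Some basis is feasible and optimal for $(P_\varepsilon)$ for all sufficiently small $\varepsilon\ge0$.*

**Proof.** Choose an optimal flow $\bar x$ for $(P_0)$ with as few arcs as possible lying off their breakpoints. These arcs form a forest. Otherwise $f$ would be locally linear, and hence constant, around a cycle of them. Some arc of that cycle is outside the starting tree and therefore has a breakpoint. A push in one of the two directions would then bring one more arc to a breakpoint.

Let $\hat f_e$ agree with $f_e$ near $\bar x_e$. Give it the single breakpoint $\bar x_e$ if that is a breakpoint of $f_e$, and no breakpoint otherwise. Then $\hat f\le f$, and $\bar x$ minimizes $\hat f$ subject to $Ax=b$.

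For small $\varepsilon>0$, minimizing $\hat f$ under the constraints of $(P_\varepsilon)$ is equivalent to a feasible linear program. This program is bounded because the one for $\varepsilon=0$ is bounded. Every cycle contains an arc on which $\hat f$ has a breakpoint, so the preceding forest argument gives a basis whose flow is optimal.

That flow has the form $\bar x+\varepsilon y$, with $y$ nonzero on every tree arc. The basis is thus nondegenerate, and hence optimal, for $\hat f$. It remains so as $\varepsilon$ decreases. For small $\varepsilon$ its flow lies where $\hat f$ and $f$ agree, so it determines an optimal basis for $f$. $\square$

All rules in this paper have a common form. They choose an entering dart, and they give each dart of its cycle a *limit*, which is either a breakpoint strictly ahead or infinity. The push stops when the first limit is reached. The entering dart and the limits are determined by the objective and the bases met so far, without reference to $b$. Any free choices are settled in a fixed order.

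**Property 2.** *Suppose that such a rule reaches an optimal basis of $(P_\varepsilon)$ within $N$ iterations, for all sufficiently small regular $\varepsilon$. Then it produces the same sequence of bases for all sufficiently small regular $\varepsilon$. This is also a sequence of iterations for $(P_0)$, ending at an optimal basis.*

**Proof.** Suppose that the first $k$ bases are the same for all small $\varepsilon$. Then so are the next entering dart and the limits. The distances to the limits are affine in $\varepsilon$, so the leaving arc is eventually the same. The new flows are again affine in $\varepsilon$. Only finitely many pieces lie near their limiting values, so the new pieces are eventually the same. Induction for $k\le N$ proves the first assertion.

These bases are feasible at $\varepsilon=0$ because pieces are closed, and their reduced costs do not depend on $\varepsilon$. If a step length tends to zero, the leaving arc lies in the limit at the forward end of its assigned piece. If it tends to $\theta>0$, then at all but finitely many points of $(0,\theta)$ the cycle has the same negative cost as it has for small $\varepsilon$. In either case the limiting step is an iteration. $\square$

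In the properties of Sections 3–5, all feasible bases are assumed nondegenerate. The two darts of a tree arc then have opposite costs, and every push has positive length. The theorems are stated without this assumption.

## 3. Rooted bases

The usual prices give every tree dart relative cost zero, so they change whenever a tree arc crosses a breakpoint. Following Orlin [10], this section relaxes the equations to inequalities. One set of heights can then certify descent along the whole of a long step.

Choose a node as the *root* of the current tree. Every other node has a *parent dart*, namely the tree dart that leaves it toward the root. Each node also has a *floor* $\varphi_v$. A *rooted basis* is a feasible basis with a root and with heights $h\ge\varphi$ such that

$$r(a)\le0\quad\text{for every parent dart }a.\tag{3.1}$$

A dart is *tight* if $r(a)=0$. Any feasible basis can be rooted, by choosing heights that make all tree darts tight and adding a large enough constant.

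**Property 3** (pivoting). *Let $a$ be a dart of a nontree arc that leaves the root. Its cycle consists of $a$ and of parent darts. Give each of these darts a limit, so that its relative cost is nonpositive at all points short of the limit. Suppose either that the objective is tie-free, or that $r(a)<0$ at all points short of the limit of $a$.*

*Then the push to the first limit is an iteration. With the same heights, and with the tail of the leaving dart as root, the result is a rooted basis. No parent dart is reversed.*

**Proof.** The tree path from the head of $a$ to the root consists of parent darts. The cost of the cycle is the sum of the relative costs, so it is nonpositive throughout the push. Under either hypothesis it is negative. By (1.1), some limit is reached.

By nondegeneracy the other darts stop inside pieces and short of their limits, so their relative costs remain nonpositive. The old parent darts together with $a$ give every node one outgoing dart, and they contain exactly one cycle. Removing a dart of this cycle leaves a tree directed toward the tail of that dart. $\square$

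**Property 4** (grounding). *Without changing the basis, one can lower heights and move the root so as to obtain a rooted basis whose root is on its floor. Every parent dart that is reversed is tight, and its head lies strictly above its floor.*

**Proof.** Let $S$ be the set of nodes whose path to the root consists of tight darts. If no node of $S$ is on its floor, lower all heights in $S$ at the same rate. Relative costs within $S$ are unchanged, no parent dart leaves $S$, and the relative costs of parent darts entering $S$ rise. Stop when one of those darts becomes tight, or when a node reaches its floor. In the first case $S$ grows, so after at most $n$ repetitions some node of $S$ is on its floor.

Among such nodes choose one, $z$, that is nearest to the root. Reverse the path from $z$ to the root and make $z$ the root. The darts of this path are tight, so (3.1) is preserved. Their former heads lie above their floors by the choice of $z$. $\square$

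## 4. The Hirsch bound

This section first describes a rule that steers toward a given optimal basis, assuming a tie-free objective. Three properties of the rule lead to the bound $m+n-1$. Ties are then removed by a limiting argument, and the result is specialized to linear costs.

### The target

Take the basis of Property 1 as the *target*, with tree $T^*$ and flow $x^*$, and normalize the objective by its heights. For $e\in T^*$, let $I_e$ be the assigned piece, which has $x_e^*$ in its interior. For $e\notin T^*$, let $I_e=\{x_e^*\}$. Since the target is optimal, every point of $I_e$ minimizes the normalized $f_e$.

The *goal* of a dart of $e$ is the end of $I_e$ that lies farther in the dart's direction. It may be infinite. The dart is *open* if $x_e$ is strictly short of its goal, and *closed* otherwise. Two facts are immediate:

$$c(a)\le0\ \text{ at all points short of the goal of }a;\tag{4.1}$$

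$$(x^*-x)(a)\le0\ \text{ if $a$ is closed, with strict inequality if its arc is in }T^*.\tag{4.2}$$

Fix any node $\rho$ as the top of $T^*$. A dart of $T^*$ is an *up* dart if it points toward $\rho$, and a *down* dart otherwise. The darts of arcs outside $T^*$ are *cross* darts. The node $\rho$ never changes, and is not to be confused with the moving root of the current tree.

### The rule

All floors are zero. The starting basis is rooted as in Section 3. Initially no node is *marked* and no dart is *committed*. The following steps are repeated.

1. *Ground:* Apply Property 4, and call the root $z$. Thus $h_z=0$.
2. *Select a dart:*
   - If an open cross dart leaves $z$, select it.
   - Otherwise, if an open down dart leads from $z$ to an unmarked node, select it.
   - Otherwise mark $z$. If $z=\rho$, stop; if not, select the up dart from $z$.
3. *Commit the selected dart $a$:*
   - If its arc is in the current tree, make $a$ the parent dart of $z$ and move the root to the head of $a$. No iteration takes place.
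   - Otherwise pivot on $a$. The limit of each committed dart, including $a$, is its goal. The limit of each uncommitted dart is the end of its current piece.

A dart remains committed for as long as it remains a parent dart.

Properties 5 and 6 are proved on the supposition that every dart selected so far was open. Property 7 then shows that the next selected dart is open too. All three therefore hold throughout the run.

**Property 5.** *The steps preserve (3.1), and every pivot is an iteration. A committed dart is open, and its tail has height zero. It ceases to be a parent dart only by leaving at its goal, or by the selection of its reverse.*

**Proof.** The tail of a selected dart has height zero. It keeps that height, because heights never rise and never fall below zero. By (4.1), a committed dart $a$ with head $w$ therefore satisfies

$$r(a)=c(a)-h_w\le-h_w\le0\tag{4.3}$$

at all points short of its goal. An uncommitted parent dart has constant relative cost up to its limit. Thus Property 3 applies to every pivot. A committed dart that does not leave stays short of its goal, and so stays open.

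If the head of a committed dart has positive height, then (4.3) shows that the dart is not tight. By Property 4, grounding never reverses it.

Finally, suppose that the selected dart $a$, from $z$ to $w$, belongs to a tree arc. Its reverse is a parent dart, so $-c(a)+h_w\le0$. Since $c(a)\le0$ and $h_w\ge0$, both are zero. Hence $a$ is tight, and moving the root to $w$ preserves (3.1). $\square$

**Property 6.** *Once a node is marked, every cross dart leaving it remains closed. So does every down dart from it whose head is unmarked.*

**Proof.** These darts are closed at the moment of marking. A closed dart can become open only through a push along its reverse.

Suppose that the reverse is uncommitted. The push then starts in the interior of a piece and stays in that piece. No goal lies in the interior of a piece, so the dart is closed on the whole piece and remains closed.

Suppose that the reverse is committed. For a cross dart, both darts of the arc have the same goal, and the push does not pass it. For a down dart, the reverse is an up dart, whose tail was marked before it was selected. $\square$

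**Property 7.** *The up dart from a marked node other than $\rho$ is open at all times after the marking. When $\rho$ is marked, the current basis is the target.*

**Proof.** Let $u$ be marked. Let $W$ consist of $u$ and all nodes that can be reached from $u$ by following down darts to marked nodes only. Every dart leaving $W$ is a cross dart, a down dart to an unmarked node, or the up dart from $u$. Those of the first two kinds are closed, by Property 6. Since $x^*-x$ is a circulation,

$$\sum_{a\text{ leaving }W}(x^*-x)(a)=0.\tag{4.4}$$

If $u\ne\rho$ and its up dart were closed, (4.2) would make this sum negative.

If $u=\rho$, then (4.2) and (4.4) show that no down dart leaves $W$. All nodes are therefore marked, and all cross darts are closed. Thus $x_e=x^*_e$ for every $e\notin T^*$, which forces $x=x^*$. By nondegeneracy the flow determines the basis. $\square$

### Counting the iterations

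**Theorem 1.** *Suppose that a convex separable piecewise-linear flow problem on $n$ nodes and $m$ arcs has an optimal solution. From any feasible basis, an optimal basis can be reached by at most $m+n-1$ weak iterations. If the objective is tie-free, these are all iterations in the ordinary sense. If the total number $\beta$ of breakpoints is finite, their number is also at most $\beta-(m-n+1)$.*

**Proof.** Suppose first that the objective is tie-free, and apply the rule to $(P_\varepsilon)$ for small regular $\varepsilon$. No dart is selected twice. A dart cannot be selected while it is a parent dart, since its tail is then not the root. By Property 5, there remain three cases to check.

- *A cross dart.* The flow on its arc never passes $x_e^*$, so its reverse is never open. It can cease to be a parent dart only by leaving at $x_e^*$. Both darts of the arc are then closed for good.
- *A down dart.* Either its reverse is selected, or it leaves at its goal and stays closed until its reverse is selected. Selection of the reverse means that its head is marked, after which it is ineligible.
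- *An up dart.* It never reaches its goal, by Property 7. Its reverse is never again selected, because its tail is marked. It therefore remains a parent dart to the end.

The rule must consequently stop, and by Property 7 it stops at the target. Each of the $m-n+1$ arcs outside $T^*$ enters at most once, and each of the $n-1$ arcs of $T^*$ enters at most twice. The number of iterations is at most

$$(m-n+1)+2(n-1)=m+n-1.$$

For the second bound, charge each iteration to the breakpoint from which its entering arc departs. An arc outside $T^*$ never departs from $x_e^*$. At any breakpoint of an arc of $T^*$ only one dart is open, so two entries of that arc depart from different breakpoints. Thus no breakpoint is charged twice, and the $m-n+1$ breakpoints of the target are not charged at all. Property 2 transfers both bounds to $(P_0)$.

For an objective with ties, number the arcs $1,\dots,m$ and put

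$$f^t(x)=f(x)+t\sum_{e\notin T^*}2^e\,|x_e-x_e^*|,\qquad t>0 .$$

This objective has the same pieces as $f$, and the target remains optimal. Every cycle contains an arc outside $T^*$. For each choice of pieces, the cost of a cycle is therefore a nonconstant affine function of $t$. Hence $f^t$ is tie-free for all but countably many $t$.

For each such $t$ the rule gives a sequence of iterations ending at the target. Each $x_e$ stays in the smallest interval containing $I_e$ and its starting piece or breakpoint. This interval has finitely many breakpoints, so only finitely many sequences of bases are possible. One of them occurs for values of $t$ tending to zero. In the limit its reduced costs are nonpositive and $f$ is nonincreasing along every push. It is the required sequence of weak iterations. $\square$

An iteration releases only one nontree arc from its breakpoint. If the starting basis shares no nonbasic breakpoint with any optimal basis, then at least $m-n+1$ iterations are needed. The bound of Theorem 1 exceeds this by $2(n-1)$.

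### Linear costs

**Theorem 2.** *Let $P=\{x:Ax=b,\ l\le x\le u\}$ be a network flow polyhedron of dimension $d$ with $F$ facets, where infinite bounds are allowed. Let a linear objective be bounded below on $P$. From every vertex of $P$ there is a path of at most $F-d$ edges to an optimal vertex, along which the objective never increases.*

**Proof.** Delete the arcs whose flow is constant on $P$, adjusting $b$ accordingly. Some point of $P$ then satisfies all remaining bounds strictly. Hence $d$ is the sum of $m_i-n_i+1$ over the components of the remaining network.

Next discard redundant bounds, one at a time. The bounds that are left correspond one-to-one to the facets. Regard each arc as having a single piece whose breakpoints are its remaining bounds, so that there are $F$ breakpoints in all.

At a vertex, the arcs that are not at breakpoints form a forest, so the vertex is the flow of a feasible basis in each component. Apply Theorem 1 to the components in turn. At most $F-d$ weak iterations result. Each of them either leaves the flow unchanged or moves it along an edge of $P$ to another vertex. $\square$

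If no edge of $P$ is level, the path is strictly decreasing. Choosing an objective that is minimized only at a prescribed vertex recovers the Hirsch bound of [2].

For linear flows whose only bounds are $x\ge0$, Theorem 1 has $\beta=m$ and gives $n-1$ weak iterations. A transportation problem with $p$ sources and $q$ sinks thus needs at most $p+q-1$. This number is exact whenever the optimal basis is unique and its tree is disjoint from the starting tree.

## 5. Strictly favorable iterations

The rule of Section 4 needs an optimal basis, and in the presence of ties it may make iterations of zero reduced cost. This section describes a second procedure, in which the floors are lowered gradually and every iteration has negative reduced cost. Started from optimal prices, it gives a bound free of the data. Repeated with a shrinking tolerance, it needs no knowledge of the optimum.

The procedure adapts the scaling phase of Orlin [10], whose analysis descends from that of Goldberg and Tarjan [8]. It differs in taking long steps, and in not requiring the *current* flow to be nearly optimal for the given prices.

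### A phase

A *phase* is specified by initial floors $\varphi^0$ and a number $\eta>0$. The starting basis is rooted as in Section 3, and the following steps are repeated.

1. *Ground:* Apply Property 4, and call the root $z$.
2. *Pivot:* If a dart $a$ of a nontree arc leaves $z$ and has $r(a)\le-\eta$, pivot on it and return to step 1. The limit of $a$ is the first breakpoint at which its relative cost is nonnegative. The limit of each parent dart is the first breakpoint at which its relative cost is positive.
3. *Lower a floor:* Otherwise reduce $\varphi_z$ by $\eta$. Stop if every floor has now been lowered at least once.

A limit is infinite if there is no such breakpoint. Because $f_e$ is closed, the dart can then be pushed indefinitely. By Property 3, every pivot is an iteration. The limits also ensure that

$$\text{when an arc leaves, both of its darts have nonnegative relative cost.}\tag{5.1}$$

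**Property 8.** *Once the floor of $v$ has been lowered, $h_v\le\varphi_v+\eta$, and every dart $a$ from $v$ to a node $w$ satisfies*

$$c(a)+\varphi_v-h_w>-2\eta.\tag{5.2}$$

*In particular, $r(a)>-2\eta$ for all darts at the end of the phase.*

**Proof.** The node $v$ is on its floor just before each lowering, and heights never rise. This gives the first inequality.

At that moment every dart leaving $v$ has relative cost greater than $-\eta$. For nontree arcs this is the test in step 2. For tree arcs the dart is the reverse of a parent dart, so its relative cost is nonnegative. Thus (5.2) holds just after the lowering.

Later decreases of $h_w$, and pushes along $a$, cannot reduce the left side of (5.2). After a push along the reverse of $a$, one has $r(a)\ge0$. The left side then equals $r(a)-(h_v-\varphi_v)\ge-\eta$. $\square$

Call a feasible flow *$\alpha$-optimal* for given heights if every dart has relative cost at least $-\alpha$ at that flow.

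**Property 9.** *Suppose that some feasible flow $y$ is $k\eta$-optimal for the heights $\varphi^0$, where $k\ge0$ is an integer. Then no floor is lowered more than $(k+2)(n-1)$ times, and the phase ends after at most $4(k+2)nm$ iterations.*

**Proof.** Normalize the objective by $\varphi^0$, so that the initial floors are zero. Suppose that the floor of the root $z$ is about to be lowered when already $\varphi_z\le-(k+2)(n-1)\eta$. Some floor is still zero, so the sorted floors have a gap of at least $(k+2)\eta$ above $\varphi_z$. There is thus a proper subset $W$ of the nodes, containing $z$, such that

$$\varphi_w-\varphi_v\ge(k+2)\eta\qquad\text{for all }v\in W,\ w\notin W.$$

All floors in $W$ have been lowered. By (5.2), every dart $a$ leaving $W$ has $c(a)>k\eta$. If $(y-x)(a)$ were positive, convexity would give the reverse of $a$ a cost below $-k\eta$ at $y$, contrary to hypothesis. Hence $(y-x)(a)\le0$ for every dart leaving $W$. These numbers sum to zero, so $x$ and $y$ agree on all arcs across the cut.

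Since the root is in $W$, some parent dart $a'$ runs from a node $w\notin W$ to a node $v\in W$. Its cost is the same at $x$ as at $y$, and so is at least $-k\eta$. By Property 8,

$$r(a')\ge-k\eta+\varphi_w-(\varphi_v+\eta)\ge\eta .$$

This contradicts (3.1), and proves the bound on the lowerings.

Now consider an arc with ends $u$ and $v$, and a period during which neither floor changes. Suppose that the arc enters from $u$. Then $h_u=\varphi_u$ for the rest of the period. After the arc leaves, its dart from $u$ has nonnegative relative cost by (5.1), and decreases of $h_v$ keep it so. A second entry must therefore be from $v$. Both heights are then fixed, and (5.1) excludes a third entry.

There are at most $1+2(k+2)(n-1)$ such periods. Each arc thus enters at most $4(k+2)n$ times. $\square$

### Two uses of a phase

**Theorem 3.** *Suppose that the flow problem has an optimal solution. From any feasible basis, an optimal basis can be reached by at most $8nm$ iterations, all of negative reduced cost, whether or not the objective is tie-free.*

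**Proof.** By Property 2 it suffices to treat $(P_\varepsilon)$. Normalize the objective by the heights of the basis in Property 1. Each $f_e$ then attains its minimum. Its slopes are monotone and its pieces are locally finite, so its nonzero slopes are bounded away from zero. Let $\sigma>0$ be a lower bound on their magnitudes over all arcs.

Run one phase with $\varphi^0=0$ and $\eta=\sigma/(2n)$. Property 9 applies with $y=x^*$ and $k=0$, giving at most $8nm$ iterations. At the end all heights lie between $-2(n-1)\eta$ and $0$. By Property 8, every dart has

$$c(a)>-2\eta-2(n-1)\eta=-\sigma .$$

No dart therefore has negative cost, and the basis is optimal. $\square$

The *scaling rule* runs a succession of phases. Let $C\ge1$ bound the magnitudes of the slopes on all pieces that contain the starting flows. The first phase has $\varphi^0=0$ and $\eta=C/4$. Each later phase halves $\eta$, and takes the final heights of the preceding phase as its initial floors.

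**Theorem 4.** *Suppose that the flow problem has an optimal solution and that the slopes of all pieces are integers. From any feasible basis, the scaling rule reaches an optimal basis in at most $24\,nm\lceil\log_2 nC\rceil$ iterations.*

**Proof.** Again it suffices to treat $(P_\varepsilon)$. The starting flow is $C$-optimal for zero heights. If a phase begins with a flow that is $4\eta$-optimal for its initial floors, then Property 9 applies to that flow with $k=4$. The phase takes at most $24nm$ iterations. By Property 8 it ends with all relative costs above $-2\eta$, as the next phase requires.

After $\lceil\log_2nC\rceil$ phases every relative cost exceeds $-1/n$. Every reduced cost is a sum of at most $n$ relative costs, so it exceeds $-1$. Being an integer or $+\infty$, it is nonnegative. $\square$

The scaling rule uses no information about the optimum. It searches among the pieces of an arc only to find a limit or to locate the new flow after a push, and sorted pieces permit binary search. Its other work in a phase is polynomial in $n$ and $m$. Degeneracy is handled by carrying the coefficient of $\varepsilon$ with each flow and comparing lexicographically.

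## 6. Step lengths

The algorithm of [6] allows a push to stop at any breakpoint up to which the objective has been decreasing. The preceding rules use this freedom. The two obvious ways of removing it are to stop at the first breakpoint, and to minimize the objective along the cycle. Neither permits a bound independent of the number of breakpoints.

Take two nodes joined by three parallel arcs, with the constraint $x_1+x_2+x_3=0$. Give each arc the same even function, with breakpoints $\pm2^i$ for $0\le i\le K$. Its slope is $0$ on $[-1,1]$, and $i+1$ on the piece that begins at $2^i$. Start from

$$x=(2^K,\ 2^K,\ -2^{K+1}),$$

with the third arc in the tree. The optimal flows are those with $|x_e|\le1$ for all $e$.

**Property 10.** *However the entering darts are chosen, this problem requires at least $K$ iterations if every push stops at the first breakpoint. It requires at least $(K-1)/\log_23$ iterations if every push minimizes the objective along its cycle.*

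**Proof.** In the first case $x_1$ must traverse $K$ pieces, and it stays within one piece during each iteration.

In the second case let $\mu=\min\{2^K,|x_1|,|x_2|,|x_3|\}$, and suppose that $\mu>2$. An iteration holds one flow $x_k$ fixed, and minimizes over the other two subject to $x_i+x_j=-x_k$. At the minimum, $x_i$ and $x_j$ have a common subgradient. Distinct pieces have distinct slopes, so the two flows lie in a common piece.

That piece is not $[-1,1]$, because $|x_k|>2$. If it is bounded, the two flows have the same sign and differ by a factor of at most two, so each has magnitude at least $|x_k|/3$. If it is unbounded, each has magnitude at least $2^K$. Thus an iteration reduces $\mu$ by a factor of at most three, and $\mu$ must fall from $2^K$ to at most $2$. $\square$

On the same problem Theorem 1 gives four weak iterations, and the scaling rule takes $O(\log K)$ iterations.
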